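\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{Observation-blind Play in Large Markovian Games: Discontinuous Equilibria, and the Optimal Worst-case Rate under Lipschitz Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how an equilibrium of a nonatomic game can be used by $n$ players who see only their own states, when a deviator may see everyone's history. Under Yang's continuity conditions on payoffs and transitions, every measurable plan that is optimal against its own flow can be altered, on a set of states of small probability, into an $\epsilon$-equilibrium of all large enough finite-horizon games. The plan need not be continuous, and the alteration cannot in general be omitted. For Euclidean states and Lipschitz data over $T$ periods, we construct an $n$-dependent plan with regret $O(r_n+n^{-1/(2T)})$, where $r_n$ is the sampling error of the environment. For $T\geq2$ the exponent $1/(2T)$ is optimal in the worst case, even among asymmetric profiles in which players remember their own histories. With discounting, polynomially small $r_n$, and time-dependent plans allowed, the optimal worst-case regret is $\exp(-\Theta(\sqrt{\log n}))$.
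\end{abstract}

\section{Introduction}\label{introduction}

In many competitive situations, a player's next state depends on what all the other players do now. A firm's leftover inventory, for instance, depends on its rivals' prices. Equilibria of such a game are hard to find and require each player to track all the others. The nonatomic game (NG) removes both difficulties. Its environment evolves deterministically, so an equilibrium can be a plan that looks only at the player's own state. The question is how well such observation-blind plans serve a finite population.

Yang \cite{Y} gave an answer for general spaces, with transitions that are only weakly continuous in the joint distribution of states and actions. His main result, Theorem 2 there, says that a \emph{probabilistically continuous} NG equilibrium is an $\epsilon$-equilibrium of large finite games. It has three limitations. Continuity is assumed of the equilibrium itself, which excludes even threshold rules. The deviator is blind and deviates for one period only. Finally, no rate is given.

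We address all three. Theorem~\ref{main} needs Yang's conditions on the primitives only along the equilibrium flow. It shows that any measurable plan that is optimal against its own flow becomes an $\epsilon$-equilibrium after a change on a set of states of small probability. The deviator may be fully informed and may deviate in every period. The guarantee holds from every configuration close to the NG's state distribution, whatever the deviator's own state. The last part of the theorem contains Yang's result.

Our principal contribution is the rate. Suppose states are Euclidean, the data are Lipschitz, and the horizon is $T$. From any NG equilibrium, however irregular, Theorem~\ref{upper} builds for each $n$ a blind plan whose regret is
\[ O\left(r_n+n^{-1/(2T)}\right). \]
Here $r_n$ is the error made by sampling the environment. It is $O(n^{-1/2})$ when players interact through finitely many averages. Theorem~\ref{lower} shows that for $T\geq 2$ the second term cannot be improved by \emph{any} blind profile, whether or not it comes from an NG equilibrium. The order is attained by a family of games with a common Lipschitz constant, and up to a factor $(\log n)^6$ by one fixed game. For discounted games with polynomially small $r_n$, Theorem~\ref{main-s} identifies the optimal worst-case regret of time-dependent blind play as $\exp(-\Theta(\sqrt{\log n}))$, which is slower than every power of $n$.

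The horizon enters the exponent for the following reason. A blind player cannot tell a small common shift of all states from his own shock. If he ignores differences of size $h$ in his state, he can lose an amount of order $h$. If all players respond to such differences, then they also respond to the common shift, and can multiply it by about $1/h$ in each period. An initial fluctuation of size $n^{-1/2}$ becomes $n^{-1/2}h^{1-T}$, and the two losses balance at $h=n^{-1/(2T)}$.

Section~\ref{literature} reviews earlier work, and Sections~\ref{setup} to~\ref{finites} set up the games. Section~\ref{results} contains the finite-horizon results and Section~\ref{stationary} the discounted ones. Sections~\ref{discussion} and~\ref{conclusion} discuss their scope. Proofs are in the appendices.

\section{Literature Survey}\label{literature}

NGs go back to Schmeidler \cite{S73}, and their sequential version to Jovanovic and Rosenthal \cite{JR88}. Kalai \cite{K04} showed that equilibria of large one-shot games are robust to the revelation of information. For dynamic games, approximation results were obtained by Weintraub, Benkard, and Van Roy \cite{WBR08} and by Adlakha, Johari, and Weintraub \cite{AJW15}. Yang \cite{Y15} treated discrete spaces and raised the question of a rate. Our model is that of \cite{Y}.

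The same link is studied for mean field games, starting with Huang, Malham\'e, and Caines \cite{HMC06}. In continuous time, Carmona and Delarue \cite{CD13} proved a polynomial rate whose exponent does not depend on the horizon. Djete and Touzi \cite{DT26} recently obtained guarantees that are uniform in the deviator's initial state, for static and continuous-time models.

In discrete time, Saldi, Ba\c{s}ar, and Raginsky \cite{SBR18} proved convergence without a rate. They assume compact action sets, transition kernels that are continuous in the environment in total variation, and blind Markov deviations. Cheng and Jaimungal \cite{CJ23} gave non-asymptotic bounds on Polish spaces against fully informed deviators, for players who interact through states. Closest to our rate results are those of Yardim, Goldman, and He \cite{YGH24} for finite state and action spaces. They proved the rate $n^{-1/2}$ with a constant exponential in the horizon, and showed by amplifying initial fluctuations that this exponential dependence is necessary. They also gave a polynomial lower bound for discounted games. Their lower bounds concern the NG equilibrium plan itself, whereas ours concern every blind profile. We know of no earlier result in which the optimal exponent depends on the horizon.

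Several of our tools are borrowed. Approximating measurable policies by continuous ones is a standard device, used for instance in \cite{SBR18}. The comparison with independent copies is Sznitman's \cite{S91}, and randomly shifted grids are familiar from Arora \cite{A98}. We use the variance inequality of Efron and Stein \cite{ES81}. The lower bound adapts Le Cam's two-point method; see \cite{T09}.

\section{Model Primitives}\label{setup}

There are periods $t=1,\ldots,T$. The state space $S$, the pre-action shock space $G$, and the post-action shock space $I$ are complete separable metric spaces. The action space $X$ is a separable metric space. We truncate the metrics $d_S$ and $d_X$ at 1 and use their sum on $S\times X$. Shocks $g\in G$ and $i\in I$ have distributions $\gamma$ and $\iota$, and are independent across players and periods.

Suppose a player has state $s$, takes action $x$, and faces the distribution $\mu\in{\cal P}(S\times X)$ of the others' states and actions. He earns $\psi_t(s,x,\mu)$ and moves to the state $\theta_t(s,x,\mu,i)$. Both functions are jointly Borel, and $\psi_t$ is bounded. The initial state distribution is $\sigma_1$.

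We write $\varepsilon(a)$ for the empirical distribution of a vector $a$. On a bounded separable metric space, let $W(\pi,\pi')$ be the supremum of $\int f\,d(\pi-\pi')$ over 1-Lipschitz $f$. Like the Prohorov metric, $W$ generates the weak topology. On a complete space it equals the least expected distance over couplings of $\pi$ and $\pi'$; see \cite[Theorems 11.3.3 and 11.8.2]{D02}. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Every bounded nondecreasing function that tends to 0 at 0 lies below a modulus.

\section{The Nonatomic Game}\label{games}

A \emph{plan} is a sequence of measurable maps $x_t:S\times G\to X$. A plan $x^*$ generates a \emph{flow} $(\sigma_t,\mu_t)$ as follows. For $(s,g,i)\sim\sigma_t\times\gamma\times\iota$, let $\mu_t$ be the law of $(s,x^*_t(s,g))$, and let $\sigma_{t+1}$ be the law of $\theta_t(s,x^*_t(s,g),\mu_t,i)$. The optimal values against this flow are given by $V_{T+1}=0$ and
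\[ Q_t(s,x)=\psi_t(s,x,\mu_t)+\int_I V_{t+1}(\theta_t(s,x,\mu_t,i))\,\iota(di),\qquad V_t(s)=\sup_{x\in X}Q_t(s,x). \]
Under either assumption (C) or assumption (L) below, backward induction shows that $V_t$ is bounded and uniformly continuous. By telescoping,
\begin{equation}\label{gap}
\gap(x^*):=\int V_1\,d\sigma_1-\sum_{t=1}^T\int\psi_t(\cdot,\cdot,\mu_t)\,d\mu_t=\sum_{t=1}^T\int(V_t-Q_t)\,d\mu_t\geq0.
\end{equation}
We call $x^*$ an \emph{equilibrium} when $\gap(x^*)=0$, that is, when it is optimal against its own flow. This is the notion of \cite{JR88,SBR18}.

Yang \cite{Y} uses a weaker requirement, which we call the \emph{one-period criterion}. It asks that, for each $t$, a player whose state is drawn from $\sigma_t$ cannot gain by replacing $x^*_t$ with another measurable map and returning to $x^*$ afterwards. Every equilibrium meets it. Conversely, a plan that meets it state by state is an equilibrium, by backward induction. The averaged criterion permits poor play at states of probability zero, so it cannot rule out multi-period deviations even in the NG.

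\section{Finite-player Games}\label{finites}

With $n\geq2$ players, let $s_t=(s_{t1},\ldots,s_{tn})$ be the state vector and $x_{tj}$ the action of player $j$. His environment $\mu_{tj}$ is the empirical distribution of the $n-1$ pairs $(s_{tm},x_{tm})$ with $m\neq j$. He earns $\psi_t(s_{tj},x_{tj},\mu_{tj})$ and moves to $\theta_t(s_{tj},x_{tj},\mu_{tj},i_{tj})$.

A \emph{strategy} chooses the period-$t$ action by a probability kernel from the states of all players up to period $t$ and their earlier actions. Players randomize independently. A strategy is \emph{blind} when it uses only the player's own states and own earlier actions. Following a plan is a special blind strategy.

The \emph{regret} $R_n$ of a profile is the supremum, over players and over all strategies, of the gain in expected total payoff from a unilateral deviation, when $s_1\sim\sigma_1^n$. We write $R_n(x)$ when everyone follows the plan $x$.

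\section{Main Convergence Results}\label{results}

We first treat convergence in general spaces, and then its rate. Throughout, $(\sigma_t,\mu_t)$ is the flow of a given plan $x^*$.

\subsection{Convergence of Environments}\label{env}

The qualitative results need one assumption.

\medskip\noindent (C) There is a modulus $\omega$ such that, for all $t,s,s',x,x'$, and $\mu$,
\begin{multline*}
|\psi_t(s,x,\mu)-\psi_t(s',x',\mu_t)|+\int_I d_S\big(\theta_t(s,x,\mu,i),\theta_t(s',x',\mu_t,i)\big)\,\iota(di)\\
\leq\omega\big(d_S(s,s')+d_X(x,x')+W(\mu,\mu_t)\big).
\end{multline*}
Conditions (S1) and (F1) of \cite{Y} give uniform continuity in $(s,x)$ at each environment. Conditions (S2) and (F2) there give continuity in the environment, uniformly in $(s,x)$. By the triangle inequality they imply (C), and for this they are needed only at $\mu_1,\ldots,\mu_T$.

We replace continuity of the plan by a one-sided property. A map $x_t$ is \emph{$(\eta,\Lambda)$-anchored} if there is a measurable $\phi\geq0$ with $\int\phi\,d\sigma_t\leq\eta$ such that
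\begin{equation}\label{anchor}
\int_G d_X\big(x_t(s,g),x^*_t(s^*,g)\big)\,\gamma(dg)\leq\phi(s^*)+\Lambda\,d_S(s,s^*),\qquad\forall s,s^*\in S.
\end{equation}

\begin{proposition}\label{onestep}
Assume (C). There is a sequence $\ell_n\to0$, depending only on the flow, with the following property. Suppose $\E W(\varepsilon(s_t),\sigma_t)\leq w$, and all players but at most one use an $(\eta,\Lambda)$-anchored map in period $t$. Put $\zeta=\eta+(1+\Lambda)w$. Then, for every $j$,
\[ \E W(\mu_{tj},\mu_t)\leq\zeta+\ell_n,\qquad \E W(\varepsilon(s_{t+1}),\sigma_{t+1})\leq\omega(2\zeta+\ell_n)+\ell_n. \]
\end{proposition}

Every equilibrium can be anchored at little cost.

\begin{proposition}\label{repair}
Assume (C), and let $x^*$ be an equilibrium. For every $t$ and $\eta\in(0,1)$ there are $\Lambda>0$ and a measurable $(\eta,\Lambda)$-anchored map $x_t$ such that $x_t(s,\cdot)=x^*_t(s,\cdot)$ on a set of $\sigma_t$-measure at least $1-\eta$, and
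\begin{equation}\label{nearopt}
\int_G Q_t(s,x_t(s,g))\,\gamma(dg)\geq V_t(s)-\eta,\qquad\forall s\in S.
\end{equation}
\end{proposition}

\subsection{Convergence of Equilibria}\label{eq}

Following \cite{Y}, call $x^*$ \emph{probabilistically continuous} if, for each $t$, the integral $\int_G d_X(x^*_t(s,g),x^*_t(s',g))\,\gamma(dg)$ tends to 0 uniformly as $d_S(s,s')\to0$. The first assertion of the next theorem dispenses with this property.

\begin{theorem}\label{main}
Let $x^*$ be an equilibrium whose flow satisfies (C), and let $\epsilon>0$. There are a plan $x$, numbers $\delta_1,\ldots,\delta_T\in(0,\epsilon]$, and $n_0$ such that the following hold for $n\geq n_0$ and every $t$.

(a) We have $x_t(s,\cdot)=x^*_t(s,\cdot)$ on a set of $\sigma_t$-measure at least $1-\epsilon$.

(b) Suppose period $t$ starts from a fixed or random vector $s_t$ with $\E W(\varepsilon(s_t),\sigma_t)\leq\delta_t$, and at most one player departs from $x$. Then $\E W(\varepsilon(s_k),\sigma_k)\leq\delta_k$ and $\E W(\mu_{kj},\mu_k)\leq\epsilon$ for all $k=t,\ldots,T$ and all $j$.

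(c) From any such $s_t$, no player can raise his expected payoff over periods $t,\ldots,T$ by more than $\epsilon$ with any strategy, when the others follow $x$.

If instead $x^*$ is probabilistically continuous and meets only the one-period criterion, these statements hold with $x=x^*$, provided that in (c) the law of $s_t$ is exchangeable and the deviation is confined to period $t$.
\end{theorem}

Theorem 2 of \cite{Y} concerns two laws for $s_t$: the product $\sigma_t^n$, and the law reached from $\sigma_1^n$ by following the plan. Both are exchangeable. For large $n$ both meet the starting condition, by the law of large numbers and part (b). So the last assertion contains that theorem, and extends it to informed deviators. The first assertion gives $R_n(x)\leq\epsilon$ for large $n$. It uses no extra randomization, so a pure equilibrium with singleton $G$ yields a pure plan.

The following game shows that a discontinuous equilibrium may have to be altered. It will also supply our lower bounds. Let $S=[-2,2]$, and let an action be a pair $(x,y)\in[-1,1]^2$. Write $\bar s(\mu)$ and $\bar x(\mu)$ for the means of $s$ and $x$ under $\mu$. Let the post-action shock $\xi$ have density $p(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. For $h\in[0,1/2]$, the game ${\cal G}_h$ has, in every period,
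\begin{equation}\label{Gh}
\psi=x\cdot(s-\bar s(\mu))-|y-\bar x(\mu)|,\qquad\theta=\bar x(\mu)+h\xi,
\end{equation}
and $\sigma_1$ is the law of $h\xi$. Each player thus guesses whether his state is above average, and also guesses the average of the others' first guesses. Consider the plan with $x=\sgn s$, a fair choice of $x=\pm1$ at $s=0$, and $y=0$. Its flow is constant with $\bar s=\bar x=0$, and it is optimal at every state.

Now take $h=0$ and $T=2$. With probability tending to 1, the $n$ first-period choices of $x$ have a sum of absolute value at least 2. All second-period states then have the same sign, and everyone plays that sign. A player who switches to $y=\sgn s$ in period 2 gains 1 on this event. Hence the unaltered equilibrium fails even against a blind one-period deviation.

\subsection{Rate of Convergence}\label{rate}

Let $S$ be a closed subset of $\mathbb{R}^d$, with $d_S(s,s')=\min\{1,|s-s'|\}$. Let ${\cal F}$ be a countable family of measurable functions $f:S\times X\to[0,1]$ that are 1-Lipschitz in $s$. Put
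\[ D(\mu,\mu')=\sup_{f\in{\cal F}}\left|\int f\,d(\mu-\mu')\right|,\qquad r_n=\max_t\ \E D(\varepsilon(z),\mu_t)\quad\mbox{with }z\sim\mu_t^{n-1}. \]
A finite family gives $r_n=O(n^{-1/2})$. A pointwise dense family of $[0,1]$-valued 1-Lipschitz functions on $S\times X$ makes $D$ equivalent to $W$. In place of (C) we assume the following.

\medskip\noindent (L) There is $L\geq1$ such that $|\psi_t|\leq L$ and, for all $t,s,s',x,\mu$, and $\mu'$, both
\[ |\psi_t(s,x,\mu)-\psi_t(s',x,\mu')|\quad\mbox{and}\quad\left(\int_I|\theta_t(s,x,\mu,i)-\theta_t(s',x,\mu',i)|^2\,\iota(di)\right)^{1/2} \]
are at most $L\,(|s-s'|+D(\mu,\mu'))$.

\medskip
No continuity in the action is required, and transitions may be deterministic. The plans below draw $d+1$ private uniform variables in addition to $g$.

\begin{proposition}\label{grid}
Assume (L), and let $x^*$ be any plan. For $n\geq2$ and $h\in(0,1]$ there is a plan $x$ such that, with $b=C^T(h+r_n+n^{-1/2}h^{1-T})$,
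\[ R_n(x)\leq\gap(x^*)+b. \]
Moreover, $\E D(\mu_{tj},\mu_t)\leq b$ for all $t$ and $j$, whenever $s_1\sim\sigma_1^n$ and at most one player departs from $x$. The constant $C$ depends only on $L$ and $d$.
\end{proposition}

Under this plan, a player locates his state in a privately shifted grid of mesh $h$. Using only his cell, he draws an NG state and acts as $x^*$ would there. Taking $h=n^{-1/(2T)}$ and enlarging $C$ gives our main quantitative result.

\begin{theorem}\label{upper}
Assume (L), and let $x^*$ be any equilibrium. For every $n\geq2$ there is a plan $x^n$ under which
\[ R_n(x^n)+\max_{t,j}\E D(\mu_{tj},\mu_t)\leq C^T\left(r_n+n^{-1/(2T)}\right), \]
where $C$ depends only on $L$ and $d$.
\end{theorem}

The sampling error $r_n$, which can be large in high dimensions, is not raised to the power $1/T$. Nor can it be dropped if play is to resemble the given equilibrium. To see this, take $T=1$, $X=\{0,1\}$, a family ${\cal F}$ of functions of the state alone, and $\psi_1=x\cdot D(\mu,\mu_1)$. Then $x^*\equiv0$ is an equilibrium, but a blind player who chooses 0 with probability at least $1/2$ forgoes at least $r_n/2$.

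\subsection{Optimality of the Rate}\label{optimal}

The other term of Theorem~\ref{upper} cannot be reduced by any form of blind play.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following properties.

(a) Every ${\cal G}_h$ satisfies (L) with $d=1$, $L=6$, and $r_n\leq(n-1)^{-1/2}$. Let $T\geq2$, let $n$ be large enough, and put $h=2(8\sqrt n)^{-1/T}$. Then every blind profile of the $T$-period game ${\cal G}_h$ has
\[ R_n\geq\frac cT\,n^{-1/(2T)}. \]

(b) There is one time-invariant game ${\cal G}$, with a stationary NG equilibrium, that satisfies (L) with $d=2$ and $r_n=O(n^{-1/2})$, such that for every $T\geq2$ and all large enough $n$, every blind profile has
\[ R_n\geq\frac{c}{T(\log n)^6}\,n^{-1/(2T)}. \]
\end{theorem}

The profiles here may be asymmetric, may depend on $n$, and may use each player's whole private history. Fix $T\geq 2$, $d\geq1$, and $L\geq6$, and consider the games that satisfy (L) and have an equilibrium with $r_n\leq(n-1)^{-1/2}$. Theorems~\ref{upper} and~\ref{lower}(a) show that the worst case over these games of the least blind regret has exact order $n^{-1/(2T)}$. Part (b) shows that the exponent cannot be improved even if the constant may depend on the game in an arbitrary way.

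\section{A Stationary Situation}\label{stationary}

Now let the horizon be infinite, with $\psi_t=\alpha^{t-1}\psi$ and $\theta_t=\theta$ for some $\alpha\in(0,1)$. A \emph{stationary equilibrium} is a time-invariant plan $x^*$ and an initial distribution $\sigma^*$ such that the flow is constant and $x^*$ is optimal against it. The optimal value $V$ against this flow is the uniform limit of the finite-horizon values. Assumptions (C) and (L) are now imposed on $\psi$ and $\theta$, and regret refers to total discounted payoffs.

\begin{theorem}\label{main-s}
(a) Suppose a stationary equilibrium satisfies (C). For every $\epsilon>0$ there is a time-dependent plan $x$ with $R_n(x)\leq\epsilon$ for all large $n$. In each period it agrees with $x^*$ on a set of $\sigma^*$-measure at least $1-\epsilon$.

(b) Suppose (L) holds and a stationary equilibrium has $r_n=O(n^{-a})$ for some $a>0$. Then there are time-dependent plans $x^n$ and $c=c(L,d,\alpha)>0$ such that $R_n(x^n)\leq\exp(-c\sqrt{\log n})$ for all large $n$.

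(c) For the game ${\cal G}$ and every $\alpha\in(0,1)$ there is $C=C(\alpha)$ such that, for all large $n$, every blind profile has $R_n\geq\exp(-C\sqrt{\log n})$.
\end{theorem}

In the worst case, the population beyond which blind play achieves regret $\epsilon$ is therefore $\exp(\Theta(\log^2(1/\epsilon)))$. This is superpolynomial in $1/\epsilon$ for every positive discount factor.

\section{Discussion}\label{discussion}

Our lower bounds are consistent with the rate $n^{-1/2}$ of \cite{YGH24}. There, a small change in the environment changes the law of the next state only slightly in total variation, so no plan can react to it strongly. In the model of \cite{Y}, it may instead move every player's state a little. In ${\cal G}_h$ the transition has Lipschitz constant 2 in the sense of (L), while its total-variation constant is of order $1/h$. The dynamics alone do not amplify anything, since players who ignored their states would keep the fluctuations at order $n^{-1/2}$. The amplification comes from their incentives.

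Some restrictions should be kept in mind. We take an NG equilibrium as given and do not prove existence. Theorem~\ref{main} covers configurations near the flow, and does not assert subgame perfection far from it. The lower bounds measure regret against an informed deviator. They apply to players who see neither their post-action shocks nor their realized payoffs, both of which carry information about the environment. Finally, the plans of Theorem~\ref{main-s} depend on time, whereas Theorem 3 of \cite{Y} keeps a continuous stationary plan unchanged.

\section{Concluding Remarks}\label{conclusion}

Under (C), an NG equilibrium need not be continuous to be useful in large finite games, provided it is slightly altered. Under (L), and apart from sampling error, the worst-case cost of blind play has order $n^{-1/(2T)}$ over $T\geq2$ periods and $\exp(-\Theta(\sqrt{\log n}))$ under discounting. We have not determined the constant in the last exponent, nor whether time-invariant plans can attain that rate.

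\bigskip
\noindent{\bf\Large Appendices}\appendix
\numberwithin{equation}{section}

\section{Technical Developments in Section~\ref{env}}

\begin{lemma}\label{lln}
Let $\pi$ be a distribution on a separable metric space of diameter at most 2. Then $\E W(\varepsilon(z),\pi)\to0$ as $n\to\infty$, uniformly over independent $z_1,\ldots,z_n$ whose laws have average $\pi$.
\end{lemma}
\noindent{\bf Proof: }Given $\eta>0$, partition the space into Borel sets $B_0,\ldots,B_q$ such that $\pi(B_0)\leq\eta$ and the others have diameter at most $\eta$. A 1-Lipschitz function can be shifted to have absolute value at most 1. Replacing it by one of its values on each $B_m$ with $m\geq1$ gives
\[ W(\varepsilon(z),\pi)\leq2\eta+\varepsilon(z)(B_0)+\pi(B_0)+\sum_{m=1}^q|\varepsilon(z)(B_m)-\pi(B_m)|. \]
Each $\varepsilon(z)(B_m)$ has mean $\pi(B_m)$ and variance at most $1/n$. The expectation is thus at most $4\eta+q/\sqrt n$.\qed

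\noindent{\bf Proof of Proposition~\ref{onestep}: }Let $\ell'_n\to0$ be a bound from Lemma~\ref{lln} that is valid for all the $\sigma_t$ and $\mu_t$, and put $\ell_n=\ell'_n+3/n$. The claimed bounds are concave and nondecreasing in $w$. By conditioning on the history and using Jensen's inequality, we may therefore take $s_t$ to be fixed.

Disintegrate an optimal coupling of $\varepsilon(s_t)$ and $\sigma_t$. This gives independent $s^*_1,\ldots,s^*_n$, independent of the shocks, whose laws have average $\sigma_t$ and which satisfy $n^{-1}\sum_j\E d_S(s_{tj},s^*_j)\leq w$. Put
\[ \hat x_j=x_t(s_{tj},g_{tj}),\qquad a_j=x^*_t(s^*_j,g_{tj}),\qquad Z_j=d_S(s_{tj},s^*_j)+d_X(\hat x_j,a_j). \]
By (\ref{anchor}), $n^{-1}\sum_j\E Z_j\leq\zeta$. The pairs $(s^*_j,a_j)$ are independent and their laws have average $\mu_t$. Hence $\E W(\varepsilon(s_t,\hat x),\mu_t)\leq\zeta+\ell'_n$. Changing one player's action moves $\varepsilon(s_t,\hat x)$ by at most $1/n$ in $W$, and deleting player $j$ moves it by at most $2/n$. This proves the first bound.

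The states $s'_j=\theta_t(s^*_j,a_j,\mu_t,i_{tj})$ are independent and their laws have average $\sigma_{t+1}$. For each player who uses $x_t$, assumption (C) gives
\[ \E d_S(s_{t+1,j},s'_j)\leq\E\,\omega\big(Z_j+W(\mu_{tj},\mu_t)\big). \]
For the remaining player the distance is at most 1. Averaging and using Jensen's inequality, we get $\E W(\varepsilon(s_{t+1}),\varepsilon(s'))\leq\omega(2\zeta+\ell_n)+1/n$. Lemma~\ref{lln} now gives the second bound.\qed

\noindent{\bf Proof of Proposition~\ref{repair}: }Give the measurable maps from $G$ to $X$, modulo null sets, the metric $\varrho(a,a')=\int d_X(a,a')\,d\gamma$. This space is separable, because $X$ is separable and the $\sigma$-field of $G$ is countably generated. The map $s\mapsto x^*_t(s,\cdot)$ into it is Borel, since its distance to any fixed element is measurable by Fubini's theorem. By (\ref{gap}), for $\sigma_t$-almost every $s$,
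\begin{equation}\label{exact}
\int_G Q_t(s,x^*_t(s,g))\,\gamma(dg)=V_t(s).
\end{equation}
Lusin's theorem \cite[Theorem 7.5.2]{D02} and inner regularity give a compact $K$ with $\sigma_t(K)\geq1-\eta/2$, on which (\ref{exact}) holds and $s\mapsto x^*_t(s,\cdot)$ is uniformly continuous. By (C), $Q_t$ and $V_t$ are uniformly continuous. So we can choose $r>0$ such that $d_S(s,s')<3r$ implies both
\[ \sup_x\big|(V_t-Q_t)(s,x)-(V_t-Q_t)(s',x)\big|\leq\eta \]
and, when $s,s'\in K$, also $\varrho(x^*_t(s,\cdot),x^*_t(s',\cdot))\leq\eta/2$.

For $s\in K$ let $P(s)=s$. For $s\notin K$, let $P(s)$ be the first point of a fixed dense sequence in $K$ that lies within $2d_S(s,K)$ of $s$. If $d_S(s,K)<r$, put $x_t(s,g)=x^*_t(P(s),g)$. Otherwise let $x_t(s,g)$ be the first point $x$ of a fixed dense sequence in $X$ with $Q_t(s,x)>V_t(s)-\eta$. This map is measurable, agrees with $x^*_t$ on $K$, and satisfies (\ref{nearopt}) by (\ref{exact}) and the choice of $r$.

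Take $\phi=\eta/2+{\bf 1}_{S\setminus K}$ and $\Lambda=1/r$. Then (\ref{anchor}) is trivial if $s^*\notin K$ or $d_S(s,s^*)\geq r$. In the remaining case $d_S(s,K)<r$ and $d_S(P(s),s^*)<3r$, so its left side is at most $\eta/2$.\qed

\section{Technical Developments in Section~\ref{eq}}

\begin{lemma}\label{verify}
Assume (C). Let $\Phi_1,\ldots,\Phi_T$ be bounded and uniformly continuous on $S$, let $\Phi_{T+1}=0$, and put
\[ A_k(s,x)=\psi_k(s,x,\mu_k)+\int_I\Phi_{k+1}(\theta_k(s,x,\mu_k,i))\,\iota(di)-\Phi_k(s). \]
There is a modulus $\omega_1$ such that, for every $n$, every profile, and all $t$ and $j$,
\[ \left|\E\sum_{k=t}^T\psi_k(s_{kj},x_{kj},\mu_{kj})-\E\Phi_t(s_{tj})-\E\sum_{k=t}^TA_k(s_{kj},x_{kj})\right|\leq\sum_{k=t}^T\omega_1\big(\E W(\mu_{kj},\mu_k)\big). \]
\end{lemma}
\noindent{\bf Proof: }Let $\omega_\Phi$ be a common modulus of continuity of the $\Phi_k$, and put $\omega_1=\omega+\omega_\Phi\circ\omega$. The shock $i_{kj}$ is independent of $(s_{kj},x_{kj},\mu_{kj})$. By (C) and Jensen's inequality, the expectation of
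\[ \psi_k(s_{kj},x_{kj},\mu_{kj})+\Phi_{k+1}(s_{k+1,j})-\Phi_k(s_{kj})-A_k(s_{kj},x_{kj}) \]
has absolute value at most $\omega_1(\E W(\mu_{kj},\mu_k))$. Now sum over $k$.\qed

\noindent{\bf Proof of Theorem~\ref{main}: }We may assume $\epsilon<1$. Apply Lemma~\ref{verify} with $\Phi=V$, and choose $\beta\in(0,\epsilon]$ with $2T\omega_1(\beta)\leq\epsilon/2$. Put $\delta_{T+1}=1$ and work backward. Given $\delta_{t+1}$, choose $\eta_t>0$ with
\[ \eta_t\leq\min\{\beta/3,\ \epsilon/(2T)\},\qquad\omega(5\eta_t)\leq\delta_{t+1}/2. \]
Take $x_t$ and $\Lambda_t$ from Proposition~\ref{repair} for this $\eta_t$, and put $\delta_t=\eta_t/(1+\Lambda_t)$. Finally, choose $n_0$ such that $\ell_n\leq\min_t\min\{\eta_t,\delta_{t+1}/2\}$ for $n\geq n_0$.

Part (a) is immediate. If $\E W(\varepsilon(s_t),\sigma_t)\leq\delta_t$, then Proposition~\ref{onestep} applies with $\zeta=2\eta_t$. It gives $\E W(\mu_{tj},\mu_t)\leq3\eta_t\leq\beta$ and $\E W(\varepsilon(s_{t+1}),\sigma_{t+1})\leq\delta_{t+1}$. Induction proves (b).

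For (c), note that $A_k=Q_k-V_k\leq0$. By Lemma~\ref{verify}, any strategy earns player $j$ at most $\E V_t(s_{tj})+T\omega_1(\beta)$. By (\ref{nearopt}), following $x$ earns him at least $\E V_t(s_{tj})-\sum_k\eta_k-T\omega_1(\beta)$. The difference is at most $\epsilon$.

For the last assertion, probabilistic continuity makes $x^*_t$ itself $(\eta,\Lambda)$-anchored for every $\eta>0$, with $\phi\equiv\eta$ and a suitable $\Lambda$. Let $\Phi_t(s)$ now be the NG payoff from following $x^*$ from state $s$ in period $t$. It is uniformly continuous by (C), probabilistic continuity, and backward induction. Also $\int A_k(s,x^*_k(s,g))\,\gamma(dg)=0$ for all $s$ and $k$. Thus $\bar A_t=\sup_xA_t(\cdot,x)$ is nonnegative, bounded, and uniformly continuous, say with modulus $\omega_2$ for all $t$. Near-maximizers can be selected measurably from a dense sequence in $X$, so the one-period criterion gives $\int\bar A_t\,d\sigma_t=0$.

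Repeat the choice of constants with this $\Phi$ and with $x=x^*$, requiring also that $\omega_2(\eta_t)\leq\epsilon/2$. Part (b) follows as before. By Lemma~\ref{verify} and exchangeability, a deviation confined to period $t$ gains at most
\[ \E\bar A_t(s_{tj})+\frac\epsilon2=\E\int\bar A_t\,d\varepsilon(s_t)+\frac\epsilon2\leq\omega_2(\delta_t)+\frac\epsilon2\leq\epsilon. \]
The estimates are unchanged if, as in the recursion of \cite{Y}, the other players' transitions are computed from the deviator's prescribed action.\qed

\section{Technical Developments in Section~\ref{rate}}

\noindent{\bf Proof of Proposition~\ref{grid}: }Below, $C$ depends only on $L$ and $d$ and may grow from line to line. For $z=(s,x)$ and $z'=(s',x')$, put $\chi(z,z')=d_S(s,s')+{\bf 1}[x\neq x']$. Then, for $f\in{\cal F}$,
\begin{equation}\label{lip}
\begin{aligned}
|f(z)-f(z')|&\leq\chi(z,z'),\\
|\psi_t(z,\mu)-\psi_t(z',\mu')|&\leq2L\big(\chi(z,z')+D(\mu,\mu')\big),\\
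\int_I d_S\big(\theta_t(z,\mu,i),\theta_t(z',\mu',i)\big)\,\iota(di)&\leq L\big(\chi(z,z')+D(\mu,\mu')\big).
\end{aligned}
\end{equation}
These are trivial when $\chi\geq1$, and follow from the Lipschitz conditions otherwise.

\emph{Step 1: the plan.} We define $x_t$ recursively, together with an auxiliary chain $(\tilde s_t,\hat s_t,\tilde x_t)$ in which $(\hat s_t,\tilde x_t)\sim\mu_t$. Let $x_1=x^*_1$, $\tilde s_1=\hat s_1\sim\sigma_1$, and $\tilde x_1=x^*_1(\tilde s_1,g_1)$. Given the chain up to period $t$, let $\nu_t$ be the empirical distribution of $n-1$ fresh independent copies of $(\tilde s_t,\tilde x_t)$. With a fresh shock $i_t$, put
\[ \tilde s_{t+1}=\theta_t(\tilde s_t,\tilde x_t,\nu_t,i_t),\qquad\pi_{t+1}=\mbox{law of }\big(\tilde s_{t+1},\ \theta_t(\hat s_t,\tilde x_t,\mu_t,i_t)\big). \]
The second marginal of $\pi_{t+1}$ is $\sigma_{t+1}$.

For $u\in[0,1)^d$, let $\kappa(u,s)=\lfloor s/h-u\rfloor\in\mathbb{Z}^d$ be the index of the grid cell containing $s$. Given $u$ and an index $\kappa$, condition $\pi_{t+1}$ on its first coordinate lying in that cell, and take the second marginal. If the cell is null, take $\sigma_{t+1}$ instead. This is a probability kernel into $S$. So it is the law of $\varphi_{t+1}(u,\kappa,v)$ for a measurable $\varphi_{t+1}$ and a uniform $v\in[0,1]$; see \cite[Lemma 3.22]{K02}. With $u$ uniform as well, define
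\[ x_{t+1}(s,(u,v,g))=x^*_{t+1}\big(\varphi_{t+1}(u,\kappa(u,s),v),g\big). \]
Using fresh $(u,v,g)$, put $\hat s_{t+1}=\varphi_{t+1}(u,\kappa(u,\tilde s_{t+1}),v)$ and $\tilde x_{t+1}=x^*_{t+1}(\hat s_{t+1},g)$.

For fixed $u$, drawing $\hat s_{t+1}$ amounts to drawing a pair $(s',\hat s_{t+1})$ from $\pi_{t+1}$ conditioned on $s'$ lying in the cell of $\tilde s_{t+1}$. Unconditionally this pair has law $\pi_{t+1}$, and $|s'-\tilde s_{t+1}|\leq\sqrt d\,h$. In particular $\hat s_{t+1}\sim\sigma_{t+1}$, so $(\hat s_{t+1},\tilde x_{t+1})\sim\mu_{t+1}$.

Put $c_t=\E d_S(\tilde s_t,\hat s_t)$. Coupling each atom of $\nu_t$ with a copy of $(\hat s_t,\tilde x_t)$ gives
\begin{equation}\label{bias}
\E D(\nu_t,\mu_t)\leq c_t+r_n.
\end{equation}
By (\ref{lip}) and the preceding paragraph, $c_{t+1}\leq\sqrt d\,h+L(2c_t+r_n)$. Since $c_1=0$,
\begin{equation}\label{ct}
c_t\leq C^T(h+r_n).
\end{equation}
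For $t\geq2$ the map $x_t$ depends on the state only through its cell. The grid separates two states in a given coordinate with probability at most their distance in that coordinate divided by $h$. Since $\sqrt d/h\geq1$, it follows that
\begin{equation}\label{flip}
\mathbb{P}\big[x_t(s,(u,v,g))\neq x_t(s',(u,v,g))\big]\leq\frac{\sqrt d}{h}\,d_S(s,s').
\end{equation}

\emph{Step 2: the environments.} Let all players but at most one follow $x$. Attach to each player $j$ a copy of the auxiliary chain. It starts at $s_{1j}$, uses his shocks $(u,v,g,i)$, and has its own independent samples $\nu_{tj}$. These $n$ copies are independent. Write $z_{tj}=(s_{tj},x_{tj})$ and $\tilde z_{tj}=(\tilde s_{tj},\tilde x_{tj})$, and let $\tilde\mu_{tj}$ be the empirical distribution of the $\tilde z_{tm}$ with $m\neq j$. Let $e_t$ be the largest value of $\E\chi(z_{tj},\tilde z_{tj})$ among the players who follow $x$. Then $e_1=0$, and by (\ref{lip}),
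\begin{equation}\label{envgap}
\E D(\mu_{tj},\tilde\mu_{tj})\leq e_t+\frac1{n-1}.
\end{equation}

Given $(\tilde z_{tj},i_{tj})$, the measures $\tilde\mu_{tj}$ and $\nu_{tj}$ are independent and identically distributed. The Efron--Stein inequality says that a square-integrable function $Y$ of independent variables has variance at most $\frac12\sum_m\E|Y-Y^{(m)}|^2$, where $Y^{(m)}$ is obtained by resampling the $m$th variable. Resampling one atom moves $\tilde\mu_{tj}$ by at most $1/(n-1)$ in $D$. Apply the inequality to each coordinate of $\theta_t$ at fixed $(\tilde z_{tj},i_{tj})$, then integrate over $i_{tj}$ and use (L). This gives
\[ \E\big|\theta_t(\tilde z_{tj},\tilde\mu_{tj},i_{tj})-\theta_t(\tilde z_{tj},\nu_{tj},i_{tj})\big|^2\leq\frac{L^2}{n-1}. \]
For a player who follows $x$, we get from this, (\ref{lip}), and (\ref{envgap}) that
\[ \E d_S(s_{t+1,j},\tilde s_{t+1,j})\leq L\left(2e_t+\frac1{n-1}\right)+\frac L{\sqrt{n-1}}. \]
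By (\ref{flip}), $e_{t+1}\leq(4L\sqrt d/h)(e_t+(n-1)^{-1/2})$. Hence $e_t\leq C^Tn^{-1/2}h^{1-T}$ for $t\leq T$. Together with (\ref{bias}), (\ref{ct}), and (\ref{envgap}), this yields
\begin{equation}\label{all}
c_t+e_t+\E D(\mu_{tj},\mu_t)\leq C^T\left(h+r_n+n^{-1/2}h^{1-T}\right).
\end{equation}

\emph{Step 3: the payoffs.} By (\ref{lip}), $V_t$ is $\Lambda_t$-Lipschitz for $d_S$, where $\Lambda_{T+1}=0$ and $\Lambda_t=2L+L\Lambda_{t+1}\leq(3L)^T$. For all $s$, $x$, and $\mu$ we therefore have
\[ \psi_t(s,x,\mu)+\int_IV_{t+1}(\theta_t(s,x,\mu,i))\,\iota(di)\leq V_t(s)+(3L)^TD(\mu,\mu_t). \]
Summing along the play, any strategy earns player $j$ at most $\int V_1\,d\sigma_1+(3L)^T\sum_t\E D(\mu_{tj},\mu_t)$. If he follows $x$, compare $z_{tj}$ with $(\hat s_{tj},\tilde x_{tj})\sim\mu_t$. By (\ref{lip}), he then earns at least
\[ \sum_t\int\psi_t(\cdot,\cdot,\mu_t)\,d\mu_t-2L\sum_t\big(e_t+c_t+\E D(\mu_{tj},\mu_t)\big). \]
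Bound (\ref{all}) holds in both plays. Subtracting and using (\ref{gap}) completes the proof.\qed

\section{Technical Developments in Section~\ref{optimal}}

Take ${\cal F}=\{(x+1)/2,\ (s+2)/4\}$ for ${\cal G}_h$. Then $\bar x$ is 2-Lipschitz and $\bar s$ is 4-Lipschitz for $D$, so (L) holds with $L=6$. A variance bound gives $r_n\leq(n-1)^{-1/2}$.

Fix $h>0$ and a blind profile. Put $M_t=n^{-1}\sum_jx_{tj}$ and $M_0=0$. We have $s_{tj}=z_{tj}+h\xi_{tj}$, where $z_{1j}=0$ and $z_{t+1,j}=\bar x(\mu_{tj})$. Note that $|z_{t+1,j}-M_t|\leq2/n$. Define the nonnegative losses
\[ U_t=\frac1n\sum_j\big(|\xi_{tj}|-x_{tj}\xi_{tj}\big),\qquad B_t=\frac1n\sum_j\min\{h,\ |y_{tj}-M_t|\}. \]

\begin{lemma}\label{deviate}
Each player has a unilateral deviation such that, in every period $t$, the average over players of the expected gain in $\psi$ is at least $h\,\E U_t+\E B_t-12n^{-1/2}$.
\end{lemma}
\noindent{\bf Proof: }Under any profile, $s_{tj}-\bar s(\mu_{tj})=h\xi_{tj}+Y_{tj}$, where
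\[ Y_{tj}=z_{tj}-\frac1{n-1}\sum_{m\neq j}(z_{tm}+h\xi_{tm}),\qquad\E|Y_{tj}|\leq\tau:=\frac4n+\frac1{\sqrt{n-1}}. \]
Let the deviator $j$ choose $x=\sgn(s_{tj}-\bar s(\mu_{tj}))$, and let his $y$ be the conditional mean of $\bar x(\mu_{tj})$ given the history. The others' actions are conditionally independent. So he earns at least $h\E|\xi|-\tau-(n-1)^{-1/2}$ in each period. Under the given profile he earns at most $h\E[x_{tj}\xi_{tj}]+\tau-\E|y_{tj}-M_t|+2/n$. Subtract, average over $j$, and use $10/n+3(n-1)^{-1/2}\leq12n^{-1/2}$.\qed

The next lemma shows that a player who guesses the sign of his shock well must react strongly to a shift of his state.

\begin{lemma}\label{slope}
Let $a:\mathbb{R}\to[-1,1]$ be measurable. Put $m(z)=\E\,a(z+h\xi)$ and $u(z)=\E[|\xi|-a(z+h\xi)\,\xi]$. The laws of $z+h\xi$ and $z'+h\xi$ are within $|z-z'|/h$ in total variation, and $m$ is $(2/h)$-Lipschitz. Moreover, for $\lambda>0$,
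\[ |m(z+h\lambda/2)-m(z)-\lambda|\leq4\lambda\sqrt{u(z)}+\lambda^2. \]
\end{lemma}
\noindent{\bf Proof: }Extend $p$ by zero. Then $p'$ is Lipschitz, $\int|p'|=2$, and $\int|p''|=2\pi$. The first two claims follow from $\int|p(\xi-\delta)-p(\xi)|\,d\xi\leq2|\delta|$.

Put $q(\xi)=1-a(z+h\xi)\sgn\xi\in[0,2]$, so that $u(z)=\int q\,|\xi|\,p$. Since $-p'=|p'|\sgn\xi$, Taylor's formula gives
\[ m(z+h\delta)-m(z)=\int a(z+h\xi)\,[p(\xi-\delta)-p(\xi)]\,d\xi=\delta\left(2-\int q\,|p'|\right)+R, \]
with $|R|\leq\pi\delta^2$. On $(-1,1)$ we have $p'^2/p=\pi^2\sin^2(\pi\xi/2)\leq\pi^3|\xi|/2$. By the Cauchy--Schwarz inequality,
\[ \int q\,|p'|\leq\left(\int_{-1}^1\frac{q\,p'^2}{|\xi|\,p}\right)^{1/2}\sqrt{u(z)}\leq\sqrt{2\pi^3u(z)}\leq8\sqrt{u(z)}. \]
Now take $\delta=\lambda/2$.\qed

\begin{lemma}\label{amplify}
Let $K_0=10^4$, and suppose that
\begin{equation}\label{range}
hT\leq\frac1{K_0},\qquad\frac{K_0}n\leq\left(\frac h2\right)^T\leq\frac1{8\sqrt n}.
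\end{equation}
Then every blind profile satisfies $\sum_{t=1}^T(h\,\E U_t+\E B_t)\geq h/(K_0T)$.
\end{lemma}
\noindent{\bf Proof: }We may assume $\sum_t\E U_t\leq1/(K_0T)$, and will show that $\E B_T\geq h/8$. Put $\lambda_t=h(h/2)^{T-t}$ for $t=0,\ldots,T$. Thus $\lambda_{t-1}=h\lambda_t/2$, $\lambda_T=h$, and $n\lambda_1\geq2K_0$.

\emph{Step 1: a second play.} Consider a primed play of the same profile in which all initial states are shifted by $\lambda_0$, so that $z'_{1j}=M'_0=\lambda_0$. The $L^2$ distance between $\sqrt p$ and its shift by $\delta$ is at most $\delta\,\|(\sqrt p)'\|_2=\pi\delta/2$. The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds total variation. So the two initial laws, and hence the laws of the two plays, are within
\begin{equation}\label{tv}
\frac\pi2\sqrt n\,\frac{\lambda_0}h\leq\frac\pi{16}<\frac14
\end{equation}
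in total variation.

\emph{Step 2: a coupling.} Let ${\cal H}_t$ be generated by both plays through the actions of period $t$. Call a player \emph{matched} at $t$ if his states and actions agree in the two plays through period $t$. Let $N_t$ be the fraction of unmatched players, with $N_0=0$. Given ${\cal H}_{t-1}$, draw the period-$t$ states and actions independently across players, as follows. For a player matched at $t-1$, couple his two states maximally, and give him the same action in both plays when they agree. This is possible because his strategy is blind. All other draws are made independently in the two plays. Each play then has its correct law.

Put $\Delta_t=M'_t-M_t$ and $\rho_t=\E|\Delta_t-\lambda_t|/\lambda_t$, so that $\rho_0=0$. We have
\begin{equation}\label{shift}
|z'_{tj}-z_{tj}-\Delta_{t-1}|\leq\kappa_t,\qquad\mbox{where }\kappa_1=0\mbox{ and }\kappa_t=4/n\mbox{ for }t\geq2.
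\end{equation}
By (\ref{range}), $\sum_t\kappa_t/\lambda_{t-1}\leq8/(n\lambda_1)\leq4/K_0$.

\emph{Step 3: amplification.} We show by induction that $\rho_t\leq1/4$. Suppose this holds in all periods before $t$. For $k\leq t$, (\ref{shift}) gives $\E|z'_{kj}-z_{kj}|\leq2\lambda_{k-1}$. By Lemma~\ref{slope}, player $j$ becomes unmatched in period $k$ with probability at most $2\lambda_{k-1}/h=\lambda_k$. Hence
\begin{equation}\label{unmatched}
\E N_k\leq2\lambda_k,\qquad k\leq t.
\end{equation}

Condition on ${\cal H}_{t-1}$. Let $a_j(s)$ be player $j$'s mean choice of $x$ in period $t$, given his unprimed private history and the current state $s$. Set it to zero outside $S$. Let $m_j$ and $u_j$ be the corresponding functions in Lemma~\ref{slope}. The conditional mean of $x_{tj}$ is $m_j(z_{tj})$, and $n^{-1}\sum_ju_j(z_{tj})=\E[U_t\mid{\cal H}_{t-1}]$. The conditional mean of $x'_{tj}$ is $m_j(z'_{tj})$ if $j$ is matched at $t-1$, and is within 2 of that value otherwise.

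Use the Lipschitz bound to replace $z'_{tj}$ by $z_{tj}+\lambda_{t-1}$, and then apply the last bound of Lemma~\ref{slope} with $\lambda=\lambda_t$. This gives
\begin{multline*}
\big|\E[\Delta_t\mid{\cal H}_{t-1}]-\lambda_t\big|\leq2N_{t-1}+\frac2h\big(|\Delta_{t-1}-\lambda_{t-1}|+\kappa_t\big)\\
+4\lambda_t\sqrt{\E[U_t\mid{\cal H}_{t-1}]}+\lambda_t^2.
\end{multline*}
The differences $x'_{tj}-x_{tj}$ are conditionally independent, are bounded by 2, and vanish for players matched at $t$. So the conditional variance of $\Delta_t$ is at most $4\E[N_t\mid{\cal H}_{t-1}]/n$. By (\ref{unmatched}),
\[ \E\big|\Delta_t-\E[\Delta_t\mid{\cal H}_{t-1}]\big|\leq3\sqrt{\lambda_t/n}. \]
Combining these bounds and dividing by $\lambda_t$, we obtain
\[ \rho_t\leq\rho_{t-1}+2h+\frac{\kappa_t}{\lambda_{t-1}}+4\sqrt{\E U_t}+\lambda_t+\frac3{\sqrt{n\lambda_t}}. \]
The same inequality holds in the earlier periods. Sum these inequalities, using (\ref{range}), the geometric growth of the $\lambda_k$, and $\sum_k\sqrt{\E U_k}\leq(T\sum_k\E U_k)^{1/2}$. The result is
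\[ \rho_t\leq\frac2{K_0}+\frac4{K_0}+\frac4{\sqrt{K_0}}+\frac2{K_0}+\frac6{\sqrt{2K_0}}<\frac14. \]

\emph{Step 4: the last guess.} A player matched at $T$ chooses the same $y$ in both plays, so his two errors add up to at least $|\Delta_T|$. Therefore
\[ B_T+B'_T\geq(1-N_T)\min\{h,|\Delta_T|\}\geq h-|\Delta_T-h|-hN_T. \]
Since $\lambda_T=h$, we have $\E|\Delta_T-h|\leq h/4$ and $\E N_T\leq2h\leq1/4$. Since $0\leq B_T\leq h$, (\ref{tv}) gives $\E B'_T\leq\E B_T+h/4$. Hence $2\E B_T\geq h/4$.\qed

\noindent{\bf Proof of Theorem~\ref{lower}: }For later use, let the period-$t$ payoff be $\beta_t\psi$ with summable weights $\beta_t\geq0$. Put $\beta_*=\min_{t\leq T}\beta_t$ and $\bar\beta=\sum_t\beta_t$. Under (\ref{range}), Lemmas~\ref{deviate} and~\ref{amplify} show that the players' average gain from deviating in ${\cal G}_h$ is at least
\begin{equation}\label{gain}
\frac{\beta_*h}{K_0T}-\frac{12\bar\beta}{\sqrt n}.
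\end{equation}
For (a), we have $\beta_*=1$ and $\bar\beta=T$. The stated $h$ satisfies (\ref{range}) for large $n$, and the second term of (\ref{gain}) is negligible because $T\geq2$.

For (b), we place the games with $h_k=2^{-k}$ side by side. Let $w_k=1/(k(k+1))$ for $k\geq1$. A state is a pair $(k,u)\in\{1,2,\ldots\}\times[-2,2]$, and we call $k$ the type. Actions and shocks are as in ${\cal G}_h$. With ${\bf 1}_k$ the indicator of type $k$, put
\[ \bar x_k(\mu)=\frac{\int{\bf 1}_k\,x\,d\mu}{\max\{\int{\bf 1}_k\,d\mu,\ w_k/2\}},\qquad\bar u_k(\mu)=\frac{\int{\bf 1}_k\,u\,d\mu}{\max\{\int{\bf 1}_k\,d\mu,\ w_k/2\}}. \]
The game ${\cal G}$ has
\[ \psi=w_k\,x\,(u-\bar u_k(\mu))-w_k^2\,|y-\bar x_k(\mu)|,\qquad\theta=\big(k,\ w_k(\bar x_k(\mu)+h_k\xi)\big). \]
Initially the type is $k$ with probability $w_k$, and $u=w_kh_k\xi$. The plan $x=\sgn u$, $y=0$ has a constant flow and is optimal at every state.

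Let ${\cal F}$ consist of ${\bf 1}_k$, ${\bf 1}_k(x+1)/2$, and ${\bf 1}_k(u+2)/4$ for all $k$. These are 1-Lipschitz in the state, because different types are at least 1 apart. The functions $w_k\bar x_k$ and $w_k\bar u_k$ are Lipschitz for $D$ with constants 8 and 16. So (L) holds with an absolute constant. Since $\sum_{f\in{\cal F}}f^2\leq3$, bounding the supremum by the root of the sum of squares gives $r_n\leq(3/(n-1))^{1/2}$.

Let $n$ be large and $2\leq T\leq1+\sqrt{\log n}$. Put $H=(8\sqrt n)^{-1/T}$, and choose $k$ with $H<h_k\leq2H$. Then $k=O(\log n)$, so $w_k\geq c/(\log n)^2$. By Chebyshev's inequality, with probability at least $1/2$ the number $n_k$ of type-$k$ players is at least $3nw_k/4$. Condition on an assignment of types with this property. Each type-$k$ player then faces a type-$k$ mass of at least $w_k/2$. In the variable $s=u/w_k$, these players are therefore playing a blind profile of the $n_k$-player game ${\cal G}_{h_k}$, with payoffs multiplied by $w_k^2$.

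Condition (\ref{range}) holds for $h_k$ and $n_k$. Indeed, $(h_k/2)^T\leq1/(8\sqrt n)\leq1/(8\sqrt{n_k})$, and uniformly in the stated range of $T$,
\[ h_kT\to0,\qquad n_k(h_k/2)^T\geq\frac{3}{32}\,w_k\,2^{-T}\sqrt n\to\infty. \]
Let a deviator use the strategy of Lemma~\ref{deviate} when he has type $k$ and the assignment has the above property, and keep his own strategy otherwise. Averaging (\ref{gain}) over all $n$ players, we obtain
\begin{equation}\label{single}
R_n\geq\frac{3w_k^3\beta_*H}{8K_0T}-\frac{12\bar\beta}{\sqrt n}\geq\frac{c\,\beta_*\,n^{-1/(2T)}}{T(\log n)^6}-\frac{12\bar\beta}{\sqrt n}.
\end{equation}
For fixed $T\geq2$, with $\beta_*=1$ and $\bar\beta=T$, this proves (b) after decreasing $c$.\qed

\section{Technical Developments in Section~\ref{stationary}}

\noindent{\bf Proof of Theorem~\ref{main-s}: }(a) Under (C), the value $V$ is a uniform limit of bounded uniformly continuous functions. Consider the game with the first $T$ periods unchanged and a final period $T+1$ that pays $\alpha^TV(s)$. Its optimal values are $\alpha^{t-1}V$, so $x^*$ is an equilibrium of it, and (C) holds. Take the plan that Theorem~\ref{main} gives for $\epsilon/2$, and continue it by $x^*$. Under any profile, total payoffs in the two games differ by at most $2\alpha^T\sup|\psi|/(1-\alpha)$. It suffices to choose $T$ so that twice this quantity is at most $\epsilon/2$.

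(b) In the game truncated after $T$ periods, $\gap(x^*)\leq2L\alpha^T/(1-\alpha)$. The later periods add at most the same amount to the regret of any profile. Apply Proposition~\ref{grid} with $h=n^{-1/(2T)}$, and continue its plan by $x^*$. For some $C=C(L,d)\geq2$,
\[ R_n(x^n)\leq C^T\left(r_n+n^{-1/(2T)}\right)+\frac{4L\alpha^T}{1-\alpha}. \]
Take $T=\lceil b\sqrt{\log n}\rceil$ with $b=(16\log C)^{-1/2}$. For large $n$ we have $T\leq2b\sqrt{\log n}$, and so
\[ C^Tn^{-1/(2T)}\leq\exp\left(-\frac{\sqrt{\log n}}{8b}\right),\qquad\alpha^T\leq\exp\left(-b\log(1/\alpha)\sqrt{\log n}\right). \]
Also $C^Tr_n=O(n^{-a/2})$. This proves the bound.

(c) Use (\ref{single}) with $\beta_t=\alpha^{t-1}$ and $T=\lceil\sqrt{\log n}\rceil$. Its first term is at least $\exp(-C'\sqrt{\log n})$ for some $C'=C'(\alpha)$, and its second term is $O(n^{-1/2})$.\qed

\end{document}
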